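\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cat}{\operatorname{cat}}

\title{Deterministic Evasion in Euclidean Spaces:\\ Topology and Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when Evader can avoid exact capture by a deterministic algorithm in a compact connected domain of $\R^n$ with smooth algebraic boundary. The pursuers have unit speed. Evader chooses her starting point and, unless stated otherwise, has no speed limit. For $n=2,3$ we prove that she has a computable deterministic winning strategy against $k$ pursuers exactly when $k$ is less than the (unnormalised) Lusternik--Schnirelmann category of the domain. In the plane this also holds with equal speeds. In every dimension, she has a continuous winning strategy against one pursuer exactly when the Gauss map is null-homotopic on the space of paths ending on the boundary, and any speed above $1$ then suffices. In $\R^4$ there is a domain where she can escape two pursuers by a continuous strategy but by no computable deterministic one, and the existence of a continuous winning strategy against two pursuers is undecidable.
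\end{abstract}

\section{Introduction}

\subsection{Background}

In a pursuit-evasion game with simple motion, $k$ pursuers and one Evader move in a domain of $\R^n$ according to the equations $\dot x_i=u_i$ and $\dot y=v$. Evader loses if $y(t)=x_i(t)$ for some $i$ and $t$. The best known instance is Rado's Lion and Man game, with one pursuer, a disk and equal speeds. Besicovitch proved that the man survives forever (see \cite{littlewood}). Croft \cite{croft} proved that in the $n$-dimensional ball he escapes $n-1$ lions but not $n$. Abrahamsen, Holm, Rotenberg and Wulff-Nilsen \cite{abrahamsen} found a planar region with holes where he escapes two lions. They also showed that in the whole plane a slightly faster man escapes any finite number of lions.

Such strategies rest on case distinctions, for instance on which side of a line the lion stands. An algorithm that reads approximations to real numbers cannot make these distinctions. Ibragimov, Khoussainov and Pauly \cite{ikp}, who began the study of computability in these games, turned Besicovitch's strategy into a computable one. Their strategy is non-deterministic, in that the move depends on how the positions are encoded. They asked whether Evader has a computable \emph{deterministic} winning strategy.

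For the disk the answer is negative, and it follows from earlier work. Computable maps are continuous, and Bollob\'as, Leader and Walters \cite[Theorem 7]{blw} used Brouwer's fixed point theorem to show that no continuous strategy wins in the disk. Two broader questions remain. Which property of the arena decides whether deterministic evasion is possible? And is discontinuity the only obstacle to computing a deterministic strategy?

Little seems to be known about either. Barmak \cite{barmak} studies the game without speed limits. He observes that a fixed-point-free self-map gives Evader a strategy, and that her strategies pass from a retract to the whole space. His strategy for the disk is discontinuous. Chen, Gadish and Lanier \cite{cgl} determine when a point can be added continuously to a configuration of distinct points in a ball. That problem has no memory of the past and no collisions among the given points, and both matter here. Invariants of Lusternik--Schnirelmann type measure the discontinuity of motion planners in the work of Farber \cite{farber}.

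\subsection{Contributions}

We answer the first question for any number of pursuers in dimensions $2$ and $3$, and for continuous strategies against one pursuer in all dimensions. We answer the second in the negative. Throughout, arenas are compact and connected with smooth algebraic boundary. Evader chooses her starting point, and she has no speed limit unless one is stated.

\medskip\noindent
{\bf 1}. In Section \ref{S:category} we show that $\cat(M)$ pursuers defeat every continuous strategy in an arena $M$, where $\cat$ is the Lusternik--Schnirelmann category (Theorem \ref{thm:category}). So $n$ pursuers suffice in every arena in $\R^n$, however fast Evader is. The proof extends the fixed point argument of \cite{blw}.

\medskip\noindent
{\bf 2}. In Section \ref{S:strategies} we construct strategies. For one pursuer we give a necessary and sufficient homotopical condition for a continuous winning strategy. We also show that an arbitrarily small speed advantage is as good as unlimited speed, for continuous and for computable strategies (Theorem \ref{thm:one}). We then show that Evader continuously escapes $d$ pursuers whenever the arena contains a $\pi_1$-injective closed aspherical $d$-manifold (Theorem \ref{thm:aspherical}).

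\medskip\noindent
{\bf 3}. In Section \ref{S:low} we prove that, for an arena $M$ in $\R^2$ or $\R^3$, Evader has a computable deterministic winning strategy against $k$ pursuers if and only if $k<\cat(M)$ (Theorems \ref{thm:plane} and \ref{thm:space}). In the plane the same holds with equal speeds, which is the speed rule of \cite{ikp}. In $\R^3$ our strategies use a speed above $1$ against one pursuer, and we prove no speed bound against two.

\medskip\noindent
{\bf 4}. In Section \ref{S:four} we construct an arena in $\R^4$ where Evader has a continuous winning strategy against two pursuers but no computable deterministic one (Theorem \ref{thm:four}). The obstacle is the word problem of the fundamental group. We also show that, for arenas in $\R^4$, the existence of a continuous winning strategy against two pursuers is undecidable (Corollary \ref{cor:undecidable}).

\subsection{Arenas and deterministic strategies}

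We use the standard notions of computable analysis \cite{weihrauch}.

\begin{definition}
An \emph{arena} is a non-empty compact connected set $M=\{z\in\R^n \mid f(z)\le 0\}$, where $n\ge2$ and $f$ is a polynomial with rational coefficients such that $\nabla f\neq0$ wherever $f=0$.
\end{definition}

By polynomial approximation, every compact connected smooth domain is carried to an arena by an arbitrarily small isotopy. We write $M^\circ$ for the interior of $M$. The \emph{Gauss map} $\nu:\partial M\to S^{n-1}$ is the inward unit normal. We fix a rational $\delta>0$ such that the nearest point retraction $r$ onto $M$ is defined and $2$-Lipschitz on the $\delta$-neighbourhood of $M$. The map $r$ is computable.

The pursuers start at arbitrary given computable points of $M$. A \emph{trajectory} of a pursuer is a $1$-Lipschitz map $[0,\infty)\to M$ beginning at his starting point. Let $\mathcal X$ be the space of tuples $x=(x_1,\dots,x_k)$ of trajectories, with the topology of uniform convergence on bounded intervals.

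\begin{definition}
A \emph{rule} is a continuous function on $\mathcal X\times[0,\infty)$ whose value at $(x,t)$ depends only on $t$ and $x|_{[0,t]}$. A \emph{continuous strategy} of Evader is a rule $y$ with values in $M$. It is \emph{winning} if $y(x,t)\ne x_i(t)$ for all $x,t,i$. It has \emph{speed $b$} if every $y(x,\cdot)$ is $b$-Lipschitz. It is \emph{computable deterministic}, or briefly \emph{computable}, if $y$ is a computable function.
\end{definition}

We usually write $y(t)$ for $y(x,t)$. The algorithm may depend on $M$ and on the starting points. The definition covers the piecewise-blind strategies of \cite{ikp} whenever their directions and delays are given by single-valued computable functions. The continuous strategies are exactly those computable relative to some oracle.

We may assume that a winning strategy takes values in $M^\circ$. Indeed, we can replace $y$ by $y-a\min_i|y-x_i|\,\nabla f(y)$ for a small rational $a>0$.

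Two standard facts are used repeatedly. The first holds because $\mathcal X$ is computably compact. The second is Hopf's extension theorem in a case where $H^n(Y,B;\Z)=0$.
\begin{itemize}
\item[(U)] On $\mathcal X\times[0,T]$ a rule has a modulus of continuity, and a positive real-valued rule has a positive lower bound. For a computable rule, both can be computed from $T$.
\item[(E)] Let $Y$ be a connected orientable smooth $n$-manifold and $B$ a union of components of $\partial Y$. If $Y$ is not compact or $B\neq\partial Y$, then every map $B\to S^{n-1}$ extends over $Y$.
\end{itemize}

The \emph{category} $\cat(Y)$ is the least number of open sets that cover $Y$ and are each contractible within $Y$. Thus $\cat(Y)=1$ means that $Y$ is contractible. Category is a homotopy invariant. It is at most $2$ for a wedge of spheres and at most $d+1$ for a connected $d$-dimensional complex \cite{clot}. An arena in $\R^n$ is homotopy equivalent to a complex of dimension at most $n-1$, so its category is at most $n$.

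\section{The category obstruction}\label{S:category}

Let $P_i$ be the space of continuous paths $[0,1]\to M$ that begin at the starting point of pursuer $i$. Put $e(\gamma)=\gamma(1)$ and $\gamma^s(t)=\gamma(st)$. The maps $\gamma\mapsto\gamma^s$ contract $P_i$ to a point. For a trajectory $x_i$, the same notation gives the path $x_i^t\in P_i$ travelled up to time $t$.

\begin{lemma}\label{lem:paths}
From $\gamma\in P_i$ one can compute, as single-valued functions, a trajectory $x_\gamma$ and a time $T_\gamma$ such that $x_\gamma(t)=e(\gamma)$ for $t\geq T_\gamma$. Hence a continuous winning strategy gives a continuous map
\[
g:P_1\times\dots\times P_k\to M^\circ\quad\text{with}\quad g(\gamma_1,\dots,\gamma_k)\ne e(\gamma_i)\ \text{ for all } i,
\]
and $g$ is computable from the strategy.
\end{lemma}
\begin{proof}
Let $\gamma_{[j]}$ be the polygonal path that interpolates $\gamma$ at the multiples of $1/j$. Put
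\[
S_j=\min\Big(1,\sum_{l=1}^{j}\max(0,\delta-\|\gamma_{[l]}-\gamma\|_\infty)\Big),\qquad \lambda_j=S_j-S_{j-1}.
\]
Since $\gamma_{[l]}\to\gamma$, the inner sum exceeds $1$ for some $j$, and it then does so on a neighbourhood of $\gamma$. So the $\lambda_j$ form a computable locally finite partition of unity. The path $\bar\gamma=\sum_j\lambda_j\gamma_{[j]}$ is within $\delta$ of $\gamma$ and has the same endpoints. Its Lipschitz constant is at most $\operatorname{diam}(M)\sum_j j\lambda_j$. Take
\[
T_\gamma=2\operatorname{diam}(M)\sum_j j\lambda_j,\qquad x_\gamma(t)=r\big(\bar\gamma(\min(1,t/T_\gamma))\big).
\]
Let $g(\gamma_1,\dots,\gamma_k)$ be Evader's position at time $\max_iT_{\gamma_i}$ against $(x_{\gamma_1},\dots,x_{\gamma_k})$.
\end{proof}

\begin{theorem}\label{thm:category}
Let $M$ be an arena and $M'$ a connected finite covering space of $M$, possibly $M$ itself. If $k\ge\cat(M')$, then Evader has no continuous winning strategy against $k$ pursuers in $M$.
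\end{theorem}
\begin{proof}
Suppose she has one, and take $g$ from Lemma \ref{lem:paths}. Its domain is contractible, so it lifts to a map $g'$ into $M'$. Cover $M'$ by open sets $U_1,\dots,U_k$ contractible within $M'$. The contraction of $U_i$ gives a path $\omega_i(z)$ from a lift of the $i$th starting point to $z$, depending continuously on $z\in U_i$. Choose continuous functions $\chi_i:M'\to[0,1]$ with support in $U_i$ and $\max_i\chi_i\equiv1$. For $z\in U_i$ let $\gamma_i(z)\in P_i$ be the projection of $\omega_i(z)^{\chi_i(z)}$, and for $z\notin U_i$ let it be the constant path. Then $\gamma_i$ is continuous on $M'$.

The self-map $z\mapsto g'(\gamma_1(z),\dots,\gamma_k(z))$ of $M'$ factors through a contractible space. Its Lefschetz number is therefore $1$, and it has a fixed point $z$. Choose $i$ with $\chi_i(z)=1$. Then $g(\gamma_1(z),\dots,\gamma_k(z))=e(\gamma_i(z))$, a contradiction.
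\end{proof}

Covering spaces can improve the bound. A tubular neighbourhood of $\R P^2$ in $\R^4$ has category $3$, while its double cover has category $2$. So the condition $k<\cat(M)$ is not sufficient in dimension $4$.

\section{Constructing winning strategies}\label{S:strategies}

\subsection{Games with one pursuer}

Here $k=1$. We write $P=P_1$ and $F=\{\gamma\in P\mid e(\gamma)\in\partial M\}$.

\begin{theorem}\label{thm:one}
For the game with one pursuer in an arena $M\subset\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] Evader has a continuous winning strategy.
\item[(b)] The map $\nu\circ e:F\to S^{n-1}$ is null-homotopic.
\item[(c)] For every $b>1$, Evader has a continuous winning strategy of speed $b$.
\end{enumerate}
If the strategy in (a) can be chosen computable, then so can those in (c).
\end{theorem}
\begin{proof}
Call a rule $W$ with values in $S^{n-1}$ a \emph{compass} if $\langle W(t),\nu(x(t))\rangle>0$ whenever $x(t)\in\partial M$. Since (c) implies (a), the following three steps prove the theorem.

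\smallskip\noindent
{\bf Step 1}. \emph{A winning strategy gives a compass.} Let $y$ be a winning strategy with values in $M^\circ$, and let $m=y(0)$. By (U) there are times $0=t_0<t_1<\cdots\to\infty$ and radii $\rho_i>0$ with the following property in every play. The closed ball of radius $\rho_i$ about $y(t_i)$ lies in $M^\circ$, and $|y(t)-y(t_i)|\le\rho_i/2$ for $t\in[t_i,t_{i+1}]$. For such $t$ put
\[
\tau_{i,t}(z)=z+\max\Big(0,1-\frac{|z-y(t_i)|}{\rho_i}\Big)\big(y(t)-y(t_i)\big).
\]
This is the identity plus a $\frac12$-Lipschitz map supported in the ball. So it is a homeomorphism of $M$ that fixes $\partial M$, and its inverse can be found by iteration. Put $\varphi_0=\mathrm{id}$ and $\varphi_t=\tau_{i,t}\circ\varphi_{t_i}$. Then $\varphi_t(m)=y(t)$, and hence $\varphi_t^{-1}(x(t))\ne m$.

By (E), the map $\nu$ extends over the complement in $M$ of a small open ball about $m$. Approximate the extension by a normalised rational polynomial map, and continue it radially into the punctured ball. We obtain $V:M\setminus\{m\}\to S^{n-1}$ with $\langle V,\nu\rangle>0$ on $\partial M$. Then $W(t)=V(\varphi_t^{-1}(x(t)))$ is a compass. It is computable if $y$ is.

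\smallskip\noindent
{\bf Step 2}. \emph{A compass exists if and only if (b) holds.} Given a compass, the map $\gamma\mapsto W(x_\gamma,T_\gamma)$ is null-homotopic, because $P$ is contractible. On $F$ it has positive inner product with $\nu\circ e$, so the two maps are homotopic there. Conversely, if (b) holds, Borsuk's homotopy extension theorem extends $\nu\circ e$ to a map $\bar\nu:P\to S^{n-1}$. Then $W(x,t)=\bar\nu(x^t)$ is a compass.

\smallskip\noindent
{\bf Step 3}. \emph{A compass gives a winning strategy of speed $b$.} Evader will stay very close to the pursuer, roughly in the direction of the compass. We may assume that $b$ is rational. The rule
\[
\max\big(-f(x(t)),\,-\langle\nabla f(x(t)),W(t)\rangle\big)
\]
is positive. By (U), for $t\le j+1$ it is at least $2\eta_j$, for some rational $\eta_j\in(0,\frac12]$. Let $H\ge1$ bound the norms of the gradient and the Hessian of $f$ within distance $1$ of $M$.

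Choose a new sequence of times $0=t_0<t_1<\cdots\to\infty$. Let $w$ be affine between consecutive times, with $w(0)=W(0)$ and $w(t_{i+1})=W(t_i)$. The delay makes $w$ a rule. By (U), the times can be chosen so close together that $|w(t)-W(t)|\le\eta_j/H$ for $t\in[j,j+1]$ in every play. Then $\frac12\le|w|\le1$, and $|\dot w|$ has a bound $L_j$ on $[j,j+1]$ that does not depend on the play. Choose a positive piecewise linear function $\epsilon(t)$ such that
\[
\epsilon\le\eta_j/H\quad\text{and}\quad|\dot\epsilon|+\epsilon L_j\le b-1\qquad\text{on }[j,j+1].
\]
Put $y=x+\epsilon w$. This rule has speed $b$, and $y(t)\ne x(t)$ for all $t$.

It remains to check that $y\in M$ on $[j,j+1]$. If $f(x)\le-2\eta_j$, then $f(y)\le-2\eta_j+H\epsilon<0$. Otherwise $\langle\nabla f(x),W\rangle\le-2\eta_j$. Then $\langle\nabla f(x),w\rangle\le-\eta_j$, and
\[
f(y)\le f(x)-\epsilon\eta_j+H\epsilon^2/2<0.
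\]
By (U), all choices are effective if $W$ is computable.
\end{proof}

Step 1 is local. It works without change if Evader plays in a connected finite covering space of $M$ against the lifted trajectory, and it still gives a compass for $M$.

\begin{corollary}\label{cor:one}
Consider continuous strategies against one pursuer in an arena $M\subset\R^n$.
\begin{enumerate}
\item If $\pi_1(M)$ is infinite, Evader has a winning strategy.
\item If $M$ is simply connected and has the rational homology of a point, she has none.
\item If $n\le4$, she has one if and only if $M$ is not contractible. This fails for $n=5$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\tilde M$ be the universal cover. The map $e$ lifts to $\tilde e:P\to\tilde M$, and $\nu$ pulls back to $\partial\tilde M$.

(1) By (E), $\nu$ extends over $\tilde M$. So $\nu\circ e$ extends over the contractible space $P$.

(2) The loop space of $M$ has the rational homology of a point. It is the fibre of the fibration $e:F\to\partial M$, so $e$ is an isomorphism on rational homology. The Gauss map has degree $\pm\chi(M)=\pm1$. Hence $\nu\circ e$ is non-zero on $H_{n-1}$.

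(3) Let $n\le 4$. By (1) and (2), we may assume that $M$ is not contractible and $\pi_1(M)$ is finite. Then $\tilde M$ is not contractible either, since $\chi(\tilde M)=|\pi_1(M)|\,\chi(M)$.

Suppose that $\partial\tilde M$ is disconnected. By (E), $\nu$ extends from each single component over $\tilde M$. The preimages of these components under $\tilde e$ split $F$ into open parts, and $\nu\circ e$ is null-homotopic on each part.

Suppose that $\partial\tilde M$ is connected. Duality gives $H_{n-1}(\tilde M)=0$, which forces $n=4$. It also shows that $H_2(\tilde M)$ is free. So $\tilde M$ is homotopy equivalent to a non-empty wedge of $2$-spheres, and has a self-map of Lefschetz number $0$. On a compact simply connected triangulated manifold of dimension at least $3$, such a map is homotopic to a map $h$ without fixed points (Wecken's theorem, see \cite[Chapter VIII]{brown}). Evader wins in $\tilde M$ by playing $h(\tilde x(t))$, and the remark above applies.

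For $n=5$, embed the suspension of $\R P^2\subset\R^4$ in $\R^5$ and take a regular neighbourhood. It satisfies the hypothesis of (2), but $H_2=\Z/2$.
\end{proof}

\subsection{Games with several pursuers}

A connected manifold $N$ is \emph{aspherical} if its universal cover is contractible. A subspace $N\subset M$ is \emph{$\pi_1$-injective} if $\pi_1(N)\to\pi_1(M)$ is injective.

\begin{theorem}\label{thm:aspherical}
Let $N$ be a closed aspherical smooth $d$-manifold, topologically embedded in the interior of an arena $M\subset\R^n$ as a $\pi_1$-injective subspace. Then Evader has a continuous winning strategy against $d$ pursuers. If $n=3$, $d=2$ and the embedding is smooth, she has a computable one.
\end{theorem}
\begin{proof}
Let $p:\tilde N\to N$ be the universal cover. Evader will stay on $N$ and avoid a shadow of each pursuer.

\smallskip\noindent
{\bf Step 1}. \emph{Shadows.} We construct continuous maps $\sigma_i:P_i\to\tilde N$ such that $p\sigma_i(\gamma)=e(\gamma)$ whenever $e(\gamma)\in N$. Take a retraction $r_N$ of an open neighbourhood $U$ onto $N$ such that the segments $[z,r_N(z)]$ lie in $M$. Fix $\tilde q\in\tilde N$ and put $q=p(\tilde q)$. Call two paths in $P_i$ ending at $q$ equivalent if they become homotopic, with fixed endpoints, after a loop in $N$ is appended to one of them. Choose representatives $\alpha_0,\alpha_1,\dots$ of the classes.

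Let $e(\gamma)\in U$, and append to $\gamma$ the segment to $r_N(e(\gamma))$. The result is homotopic to $\alpha_j\beta$ for a unique $j$ and a path $\beta$ in $N$. By injectivity, $\beta$ is unique up to homotopy in $N$. So the endpoint $z(\gamma)$ of its lift from $\tilde q$ is well defined and continuous. Let $c_s$ be a homotopy of $\tilde N$ with $c_0\equiv\tilde q$ and $c_1=\mathrm{id}$. Let $\chi:M\to[0,1]$ be continuous, equal to $1$ on $N$ and supported in $U$. Put $\sigma_i(\gamma)=c_{\chi(e(\gamma))}(z(\gamma))$ if $e(\gamma)\in U$, and $\sigma_i(\gamma)=\tilde q$ otherwise.

The \emph{shadow} $s_i(t)=p\sigma_i(x_i^t)$ is a rule, and it equals $x_i(t)$ whenever $x_i(t)\in N$. So it suffices to find a rule with values in $N$ that avoids all shadows. For $d=1$, take the antipode of $s_1$ on the circle $N$.

\smallskip\noindent
{\bf Step 2}. \emph{The case $d\ge3$.} We construct $h:\tilde N^d\to\tilde N$ with $ph(z)\ne p(z_i)$ for all $i$. Evader then plays $ph(\sigma_1(x_1^t),\dots,\sigma_d(x_d^t))$.

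The \emph{rank} of $z\in\tilde N^d$ is the number of distinct points $p(z_i)$. The \emph{flat} of $z$ consists of the tuples that satisfy every equation $z_a=\xi z_b$, $\xi\in\pi_1(N)$, satisfied by $z$. A flat of rank $j$ is a copy of $\tilde N^j$ and so is contractible. The flats form a locally finite family of subpolyhedra, closed under non-empty intersections. Distinct flats of rank $j$ meet only in tuples of smaller rank. We can therefore use induction on the rank. It suffices to extend $h$ to a flat $Y$ of rank $j\le d$ from the union $A$ of its proper subflats.

The space $A$ is homotopy equivalent to the order complex of these subflats, which has dimension at most $j-2$. Hence $H^i(Y,A;G)=0$ for all $i\ge j$ and all abelian groups $G$. The condition on $h$ is open, so $h$ extends over a regular neighbourhood of $A$. Over $Y\setminus A$ the allowed values form a fibre bundle, as in \cite{fn}. Its fibre is $\tilde N$ minus a closed discrete set, which is $(d-2)$-connected. Its base is simply connected, because $A$ has codimension at least $3$. By excision, the obstructions to extending $h$ lie in groups $H^i(Y,A;G)$ with $i\geq d\ge j$. They all vanish.

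\smallskip\noindent
{\bf Step 3}. \emph{The case $d=2$.} Identify $\tilde N$ with $\R^2$ and put $o=s_1(0)$. Call a map $h$ from a subset of $\R^2$ to $N$ \emph{admissible} if $h(z)\notin\{o,p(z)\}$ for all $z$.

We show that every admissible map on a closed disk $B$ extends admissibly to any larger concentric disk $B'$. Admissibility is an open condition, so we may enlarge both disks slightly and assume that their boundaries miss $p^{-1}(o)$. Around each point of $p^{-1}(o)$ in $B'\setminus B$ take a small disk, and let $h$ be a constant other than $o$ there. Join the small disks to $B$ by disjoint arcs. Over $\R^2\setminus p^{-1}(o)$ the allowed values form a fibre bundle with connected fibre, so $h$ extends over the arcs. Now remove from $B'$ the interiors of $B$ and of the small disks. What remains misses $p^{-1}(o)$, and it deformation retracts onto the arcs together with the boundaries of the removed disks. So $h$ extends over it. Iterating, we obtain an admissible $h:\R^2\to N$.

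Regard $N$ as a smooth surface in a Euclidean space, with nearest point retraction $\bar r$. For nearby $a,b\in N$, the map $z\mapsto\bar r(z+b-a)$ is a diffeomorphism of $N$ that sends $a$ to $b$. Compose these maps along $s_1$, as in Step 1 of Theorem \ref{thm:one}. This gives diffeomorphisms $\varphi_t$ with $\varphi_t(o)=s_1(t)$. Let $z(t)\in\R^2$ be the lift of $\varphi_t^{-1}(s_2(t))$ from a fixed initial point, and put
\[
y(t)=\varphi_t\big(h(z(t))\big).
\]
This is a rule. It differs from $\varphi_t(o)=s_1(t)$ and from $\varphi_t(p(z(t)))=s_2(t)$.

\smallskip\noindent
{\bf Step 4}. \emph{Computability for $n=3$, $d=2$.} After a small isotopy, $N$ is the boundary of an arena, so we can take $r_N=\bar r$ computable. The surface is diffeomorphic to a standard quotient of the Euclidean or hyperbolic plane, and a diffeomorphism can be approximated by a computable one. So $p$ and the lifting of paths can be taken computable.

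Friedl and Wilton \cite{fw} proved that membership in a finitely generated subgroup of the fundamental group of a compact $3$-manifold is decidable. We can therefore list the representatives $\alpha_j$ of Step 1 computably. Given $\gamma$ with $e(\gamma)\in U$, we find $j$ and $\beta$ by searching for a homotopy through polygonal approximations. With $\tilde q=0$, $c_s(z)=sz$ and a computable $\chi$, the maps $\sigma_i$ are computable.

Let $B_j$ be the disk of radius $j$ about $0$, with $B_0=\{0\}$. Suppose that $h$ is computable and admissible on $B_j$. Let $\hat h$ be its composite with the radial retraction onto $B_j$. By Step 3 and the Stone--Weierstrass theorem, there is a rational polynomial map $Q$ such that
\[
z\mapsto\bar r\big(\hat h(z)+\operatorname{dist}(z,B_j)\,Q(z)\big)
\]
is defined and admissible on $B_{j+1}$. This property of $Q$ is semidecidable by compactness, so a search finds $Q$. Thus $h$ can be chosen computable on $\R^2$. By (U), $\varphi_t$ and its inverse are computable, and hence so is $y$.
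\end{proof}

In particular, let $M$ be a tubular neighbourhood of a closed aspherical $d$-manifold. Theorems \ref{thm:category} and \ref{thm:aspherical} show that Evader has a continuous winning strategy exactly when $k\le d$, that is, when $k<\cat(M)$. The torus $T^{n-1}\subset\R^n$ shows that $n$ pursuers can be needed in $\R^n$.

\section{Pursuit and evasion in the plane and in space}\label{S:low}

\subsection{Planar arenas with equal speeds}

A planar arena has category $1$ if it is simply connected, and category $2$ if it has a hole. The next proof projects the pursuer onto a shortest curve, a device familiar from games on graphs \cite{af}.

\begin{theorem}\label{thm:plane}
Let $M\subset\R^2$ be an arena. If $k<\cat(M)$, then Evader has a computable deterministic winning strategy of speed $1$ against $k$ pursuers. Otherwise she has no continuous winning strategy at any speed.
\end{theorem}
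\begin{proof}
By Theorem \ref{thm:category}, we need only treat one pursuer in an arena with a hole. Take a rational point $q$ in a hole. Let $C$ be a shortest loop in $M$ with non-zero winding number about $q$, parametrised by arc length, and let $L$ be its length.

The loop $C$ is straight in $M^\circ$, is tangent to $\partial M$ where it arrives at or leaves $\partial M$, and never turns back. A compact smooth algebraic curve has finitely many bitangent segments. So $C$ consists of finitely many bitangent segments and boundary arcs, all with algebraic endpoints. Hence $L$ is computable, and so is $C$ if we start it at an algebraic point.

By Hopf's chord theorem \cite{hopf}, a loop with non-zero winding number has a subloop with winding number $\pm1$. Removing such subloops repeatedly, we see that a loop in $M$ with winding number $j$ has length at least $|j|L$. In particular, we can orient $C$ so that its winding number is $1$.

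Let $\hat M$ be the infinite cyclic cover on which the angle $\vartheta$ about $q$ is single-valued, and let $d$ be its intrinsic metric. The lift $\hat C:\R\to\hat M$ preserves distances. Indeed, a shortcut would give a loop of some winding number $j>0$ and of length less than $jL$. Put
\[
\phi(z)=\inf_{s\in\R}\big(s+d(z,\hat C(s))\big).
\]
This function is $1$-Lipschitz, satisfies $\phi(\hat C(s))=s$, and increases by $L$ under the generating deck transformation. So $\phi-L\vartheta/2\pi$ descends to a continuous function on $M$. Approximating that function by a polynomial, we get a computable $\psi$ on $\hat M$ with $|\psi-\phi|\le L/10$.

Let $\hat x$ be the lift of the pursuer's trajectory, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. Evader plays $y(t)=C(s(t))$, where
\[
\dot s=\operatorname{sat}\Big(\frac{10}{L}\Big(\psi(\hat x(t))+\frac L2-s\Big)\Big),\qquad s(0)=\psi(\hat x(0))+\frac L2.
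\]
The equation is Lipschitz in $s$, so this is a computable strategy of speed $1$.

Put $\Delta=s-\phi(\hat x)-L/2$, so that $|\Delta(0)|\le L/10$. While $\Delta\ge L/5$ we have $\dot s=-1$, and $\Delta$ cannot increase. While $\Delta\le-L/5$ we have $\dot s=1$, and $\Delta$ cannot decrease. Hence $|\Delta|\le L/5$ at all times. Capture would give $s-\phi(\hat x)\in L\Z$, which is therefore impossible.
\end{proof}

\subsection{Arenas in space}

\begin{theorem}\label{thm:space}
For the game with $k$ pursuers in an arena $M\subset\R^3$, with no speed limit on Evader, the following are equivalent.
\begin{enumerate}
\item[(a)] Evader has a computable deterministic winning strategy.
\item[(b)] Evader has a continuous winning strategy.
\item[(c)] $k<\cat(M)$.
\item[(d)] Either $k=1$ and $M$ is not contractible, or $k=2$ and $\pi_1(M)$ is not free.
\end{enumerate}
For $k=1$, the strategy in (a) can be given any speed $b>1$.
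\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem \ref{thm:category}.

We cut $M$ into pieces. Whenever a boundary component of a piece is not $\pi_1$-injective in that piece, the loop theorem \cite{hempel} gives an embedded disk whose boundary is essential in that component. We cut along the disk. Each cut lowers the sum of the squares of the genera of the boundary components, so the process stops. The arena is recovered from the pieces by attaching $1$-handles, so each piece is $\pi_1$-injective in $M$. There are two cases.

\emph{Case 1: some piece has a boundary component of positive genus.} Pushing it inwards gives a smooth $\pi_1$-injective aspherical surface in $M^\circ$. So $\pi_1(M)$ is not free. By Theorem \ref{thm:aspherical}, Evader computably escapes two pursuers, and hence also one. Theorem \ref{thm:category} then gives $\cat(M)=3$. All four conditions say that $k\le2$.

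\emph{Case 2: all pieces are bounded by spheres.} By Alexander's theorem, each piece is a ball with some balls removed. So $M$ is homotopy equivalent to a wedge of circles and $2$-spheres. Thus $\pi_1(M)$ is free and $\cat(M)\le2$. It remains to find a computable strategy against one pursuer when $M$ is not contractible.

If $H^1(M;\Z)\ne0$, some map $M\to S^1$ has degree one on some embedded circle, and so $M$ retracts onto that circle. If $H^1(M;\Z)=0$, then $H_2(M)\neq0$, and by duality $\partial M$ consists of at least two spheres. By (E), $M$ retracts onto one of them. In either case, the retraction followed by the antipodal map is a self-map of $M$ without fixed points. A close approximation $h=r\circ Q$, with $Q$ a rational polynomial map, also has none. Evader wins by playing $y(t)=h(x(t))$.

The last assertion follows from Theorem \ref{thm:one}.
\end{proof}

\section{Non-computability in dimension four}\label{S:four}

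\subsection{A group and an arena}

Let $A$ and $B$ be the sets of codes of the provable and of the refutable sentences of Peano arithmetic. They are disjoint and computably enumerable, and no computable set separates them. The idea of the next lemma is due to Miller \cite{miller1}.

\begin{lemma}\label{lem:group}
There is a finitely presented group $\Gamma\supset\Z^2$ such that every non-constant function $\Gamma\to\Z$, viewed as a function on words, computes a set separating $A$ from $B$.
\end{lemma}
\begin{proof}
Take the abelian group on generators $c,c',w_0,w_1,\dots$, with relations $w_i=1$ for $i\in A$ and $w_i=c$ for $i\in B$. In it $\langle c,c'\rangle\cong\Z^2$, and $w_i\ne1$ for $i\notin A$. By Higman's theorem \cite{higman}, it embeds in a finitely presented group $G$ in which the $w_i$ are given by a computable sequence of words.

We use Rabin's construction \cite[Lemma 3.6]{miller2}. From a word $w$ it computes a finitely presented group $G_w$ and a homomorphism $G\to G_w$. The group $G_w$ is the normal closure of $w$, and the homomorphism is injective if $w\ne1$ in $G$. Put $\Gamma=G_c$.

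Let $\mu:\Gamma\to\Z$ be non-constant. Since $c$ normally generates $\Gamma$, there are words $u,v$ with $\mu(ucv)\ne\mu(uv)$. The set $\{i\mid\mu(uw_iv)=\mu(uv)\}$ contains $A$ and is disjoint from $B$.
\end{proof}

It is known that every finitely presented group is the fundamental group of a $2$-complex in $\R^4$ (see \cite{dr}). We recall a construction, because we also need a torus.

\begin{lemma}\label{lem:arena}
Given a finite presentation of a group and commuting words $c,c'$, one can construct a $2$-dimensional polyhedron $K\subset\R^4$ with that fundamental group, containing a torus whose standard generators represent $c$ and $c'$.
\end{lemma}
\begin{proof}
By adding generators, we may assume that $c,c'$ are generators, that $[c,c']$ is a relator, and that no generator occurs twice in any other relator. Take a bouquet with one circle for each generator. Call a placement of it in $\R^3$ \emph{flat} if the circles bound flat triangles that meet only at the common vertex. Any two flat placements are piecewise linearly isotopic: make the triangles thin, then move and turn them one at a time.

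The $2$-cell of each relator can be attached to some flat placement within $\R^3$. For $[c,c']$, use the surface of a triangular picture frame. The two circles are the rim of the hole and the cross-section at a corner. For any other relator, put its triangles in one face of a tetrahedron, in the cyclic order and with the orientations given by the word. Then use the rest of the surface of the tetrahedron. In both cases the unused triangles point away from the surface.

Take an isotopy that passes through these placements at distinct times. Let $K$ be its trace in $\R^3\times\R$, together with the $2$-cells at the corresponding levels. Then $K$ is homotopy equivalent to the presentation complex.
\end{proof}

A regular neighbourhood of $K$ has a handle decomposition with handles of index at most $2$. It can be smoothed \cite{hirsch}, so we may take it to be an arena with $K$ in its interior.

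\subsection{Continuous strategies that cannot be computed}

\begin{theorem}\label{thm:four}
There is an arena $M\subset\R^4$ in which Evader, with no speed limit, has a continuous winning strategy against two pursuers but no computable deterministic one. Every oracle that computes a continuous winning strategy computes a set separating $A$ from $B$.
\end{theorem}
\begin{proof}
Let $M$ be the arena obtained from Lemmas \ref{lem:group} and \ref{lem:arena}. It contains a $\pi_1$-injective torus, so Theorem \ref{thm:aspherical} gives a continuous winning strategy.

Suppose that a winning strategy is computable from an oracle $X$ that computes no separating set. We will extract integers from the strategy and show first that they all vanish, and then that they cannot. Take $g:P_1\times P_2\to M^\circ$ from Lemma \ref{lem:paths}, and let $m$ be its value at the constant paths. Put
\[
D=\{(\alpha,\beta,z)\in P_1\times P_2\times M\mid z=e(\alpha)\text{ or }z=e(\beta)\},\qquad g_s(\alpha,\beta,z)=g(\alpha^s,\beta^s).
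\]
Thus $g_0\equiv m$, every $g_s$ takes values in $M^\circ$, and $g_1(\alpha,\beta,z)\ne z$.

The projection $D\to M$ is a fibration, a model of the first Ganea fibration \cite{clot}. Indeed, for $z'$ near $z$ we can transport the fibre $D_z$ to $D_{z'}$ by replacing each path $\gamma$ with $t\mapsto r(\gamma(t)+t(z'-z))$. This transport is computable, and it is the identity when $z'=z$.

Let $z\in M^\circ$, and let $\Omega_i\subset P_i$ be the set of paths ending at $z$. Then
\[
D_z=(\Omega_1\times P_2)\cup(P_1\times\Omega_2).
\]
Each $P_i$ is contractible, and transport makes $\Omega_i$ a deformation retract of a neighbourhood. By the Mayer--Vietoris sequence, $D_z$ is path connected and
\[
H_1(D_z)\cong\tilde H_0(\Omega_1)\otimes\tilde H_0(\Omega_2).
\]
The class $(\alpha-\alpha')\otimes(\beta-\beta')$ is represented by a loop through $(\alpha,\beta)$, $(\alpha',\beta)$, $(\alpha',\beta')$ and $(\alpha,\beta')$, which we call a \emph{square}. Along each side one path stays fixed, while the other shrinks to the constant path and grows into its replacement.

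Let $B^2$ be the unit disk. A \emph{disk family} is a map $\lambda:S^1\times B^2\to D$ whose projection to $M$ has the form $(\theta,u)\mapsto\kappa(u)$, where $\kappa$ misses $m$, $\kappa(0)\in M^\circ$ and $\kappa(\partial B^2)\subset\partial M$. The map
\[
S^1\times B^2\times[0,1]\to\R^4,\qquad(\theta,u,s)\mapsto\kappa(u)-g_s(\lambda(\theta,u))
\]
has no zero on the boundary of its domain. Let $\deg\lambda$ be its degree at $0$. This integer is invariant under homotopies of disk families.

\begin{claim}\label{clm:zero}
Every disk family has degree $0$.
\end{claim}

To prove the claim, deform $\kappa$ slightly to a computable map and lift the deformation to $\lambda$. Put $z=\kappa(0)$. Transport along the radii of $B^2$, in a fixed number of small steps, gives computable maps $\Theta_u:D_z\to D_{\kappa(u)}$ with $\Theta_0=\mathrm{id}$. Put $\ell=\lambda(\cdot,0)$. The families $\lambda$ and $(\theta,u)\mapsto\Theta_u\ell(\theta)$ have the same projection and agree on $S^1\times\{0\}$. They are therefore homotopic over $\kappa$.

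The degree of the second family is the value, on $[\ell]\times[B^2\times[0,1]]$, of a fixed cohomology class pulled back from $H^4(\R^4,\R^4\setminus\{0\})$. So it is given by a homomorphism $\eta:H_1(D_z)\to\Z$, applied to $[\ell]$.

Fix computable paths $\alpha\in\Omega_1$ and $\beta,\beta'\in\Omega_2$. Represent the generators of $\Gamma=\pi_1(M,z)$ by computable loops. For a word $w$ put
\[
\mu(w)=\eta\big((\alpha w-\alpha)\otimes(\beta-\beta')\big).
\]
This depends only on the element of $\Gamma$ that $w$ represents. Using the square, $\mu(w)$ is the degree of a map that is $X$-computable uniformly in $w$ and has no zero on the boundary. Such a degree can be found from a lower bound for the norm on the boundary and a piecewise linear approximation. So $\mu$ is $X$-computable. By Lemma \ref{lem:group} it is constant, and hence equal to $\mu(1)=0$. Every component of $\Omega_2$ contains a computable path, so the classes considered generate $H_1(D_z)$. Thus $\eta=0$, and the claim is proved.

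\smallskip
We now use the handle decomposition of $M$. Each $2$-handle is a copy of $B^2\times B^2$ attached along $S^1\times B^2$. We may assume that $m$ lies on none of the disks $\{0\}\times B^2$. Form a manifold $Z$ by replacing each $2$-handle with $S^1\times[0,1]\times B^2$. Define $\pi:Z\to M$ by $\pi(\theta,\rho,u)=(\rho\theta,u)$ on these parts, and as the identity elsewhere.

The manifold $Z$ is homeomorphic to the union of the $0$- and $1$-handles, so it deformation retracts onto a graph. The fibres of $D\to M$ are path connected. Hence $\pi$ lifts to a map $\tilde\pi:Z\to D$. Consider
\[
\Phi(\zeta,s)=\pi(\zeta)-g_s(\tilde\pi(\zeta))
\]
on the closed oriented $4$-manifold $\partial(Z\times[0,1])$. Like any map from such a manifold to $\R^4$, it has total degree $0$ at the origin. We count its zeros.
\begin{itemize}
\item There are none with $s=1$, and none with $\pi(\zeta)\in\partial M$.
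\item With $s=0$ the only zero is $\pi^{-1}(m)$. Its local degree is $\pm1$.
\item All other zeros lie in the sets $S^1\times\{0\}\times B^2\times[0,1]$, one for each $2$-handle. The restriction of $\tilde\pi$ to $S^1\times\{0\}\times B^2$ is a disk family. By Claim \ref{clm:zero}, each of these sets contributes $0$.
\end{itemize}
So the total degree is $\pm1$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:undecidable}
No algorithm decides, given the polynomial defining an arena in $\R^4$, whether Evader with no speed limit has a continuous winning strategy against two pursuers.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:arena} to the group $G_{w_i}$ from the proof of Lemma \ref{lem:group}. We obtain a polyhedron $K_i$, which we may take to have rational vertices. Search for an arena $M_i$ with $K_i\subset M_i^\circ$ such that the inclusion is a homotopy equivalence. One exists. The condition is semidecidable, since we can triangulate the semialgebraic pair and enumerate simplicial maps and homotopies of its subdivisions.

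If $i\in A$, then $K_i$ is a simply connected $2$-complex. It is then homotopy equivalent to a wedge of spheres, so $\cat(M_i)\le2$ and Theorem \ref{thm:category} rules out a strategy. If $i\notin A$, the torus is $\pi_1$-injective and Theorem \ref{thm:aspherical} gives a strategy. An algorithm would therefore decide $A$.
\end{proof}

\subsection{How fast must a deterministic Evader be?}

Our negative results hold at every speed. Outside the plane, our positive results use more speed than Rado's rules allow.

\begin{question}
Let $M\subset\R^3$ be an arena with $k<\cat(M)$. If $k=1$, does Evader have a computable deterministic winning strategy of speed $1$? If $k=2$, does she have one of some finite speed?
\end{question}

We do not know the answer in either case. In Theorem \ref{thm:one}, Evader needs spare speed to circle a pursuer who runs at full speed. In Theorem \ref{thm:aspherical}, we have no uniform bound on the distortion of $h$ and $\varphi_t$. We also do not know whether, in dimensions $4$ and higher, a single pursuer can separate continuous from computable strategies.

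\end{document}
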